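\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\cR{\mathcal{R}}
\def\hq{\widehat{q}}
\def\hf{\widehat{f}}
\def\hj{\widehat{\jmath}}
\def\Pall{\mathcal{P}_{\mathrm{all}}}
\def\Psub{\mathcal{P}_{\mathrm{sub}}}
\def\Psim{\mathcal{P}_{\mathrm{sim}}}

\begin{document}
\title{The Price of Estimating Prior Probabilities\\ Without Looking at the Detection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the class-conditional densities are known, a detector is usually built by estimating the prior probabilities from training labels and plugging the estimate into the Bayes rule. Known optimality results for this procedure take the worst case over the densities. We instead compare, model by model, its worst excess risk over all priors with the minimax excess risk of the same model. Call an estimator blind if it uses the labels but not the densities or the costs. With $m$ classes and $n\ge m$ labels, we show that every blind estimator loses a factor of order $\sqrt{m\log m}$ on some model with weighted errors, and that adding $\sqrt{(\log m)/m}$ to each count never loses more. The rules of Laplace and of Krichevsky and Trofimov lose a factor of order $m$, and the loss of the Maximum Likelihood Estimate (MLE) is unbounded. A factor of order $\sqrt m$ is unavoidable even for the probability of error between two hypotheses, if one of them consists of $m-1$ labeled subtypes. In contrast, for the probability of error among $m\le n$ simple hypotheses, Laplace's rule is within an absolute constant of minimax for every choice of densities. For weighted errors we also find the sharp order when $n<m$. All bounds are non-asymptotic and need no margin assumption.
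\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} distribution of a signal under each class is often available before anyone knows how often each class occurs. A laboratory may have calibrated its test for every strain of a pathogen, while the prevalence of each strain has to come from a survey. The survey can be used in two ways:
\begin{enumerate}
\item Publish one estimate of the prior probabilities, which every detector plugs into its Bayes rule.
\item Publish the counts, and let each detector use them as best suits its own densities and costs.
\end{enumerate}

Jiao, Zhang and Nowak \cite{JZN} analyzed the first approach for two classes. With $n$ labels, the detector based on the MLE has excess risk $O(n^{-1/2})$. For priors bounded away from zero and one, a trimmed MLE attains $O(n^{-(1+\alpha)/2})$ under a margin assumption with exponent $\alpha$. They give lower bounds of the same orders, and they note that the approach extends to weighted errors and to more hypotheses. Their lower bounds take a supremum over the densities. Since the densities are known, this leaves open how much better one can do for the densities actually in use. We determine the largest possible improvement, that is, the advantage of the second approach over the first.

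We begin with notation. A \emph{model} consists of densities $p_1,\dots,p_m$, a finite set of decisions, and costs $\mathsf{c}(a,j)\ge0$ for taking decision $a$ when the class is $j$. A detector $f$, possibly randomized, has a risk vector $\ell^f$, where $\ell^f_j$ is its expected cost under class $j$. The risk vectors form a compact convex set. For $y\in\mathbb{R}_+^m$ put $|y|=\sum_jy_j$ and
\[
\Phi(y)=-\min_f\langle \ell^f,y\rangle,\qquad r(y,f)=\langle \ell^f,y\rangle+\Phi(y).
\]
For a prior $q$, the quantity $r(q,f)$ is the \emph{excess risk} of $f$. The function $r(\cdot,f)$ is nonnegative, convex and positively homogeneous, hence subadditive. We call $f$ \emph{Bayes for} $y$ if $r(y,f)=0$.

The training data are $n$ independent pairs $(X_i,Y_i)$, with $Y_i\sim q$ and $X_i\sim p_{Y_i}$ given $Y_i$. The minimax excess risk of the model is
\[
\cR=\inf_{\hf}\ \sup_q\ \E_q\, r(q,\hf),
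\]
where $q$ ranges over all priors and $\hf$ over all detectors learned from the data with full knowledge of the model. The $X_i$ can be simulated from the labels, so the infimum is attained by a rule $f^\circ$ that depends on the labels only.

\begin{defn}
An estimator $\hq$ of the prior is {\bf blind} if it depends only on $m$, the labels $Y_1,\dots,Y_n$ and independent randomness. Let $f_{\hq}$ be Bayes for $\hq$. The {\bf competitive ratio} $K(\hq,\mathcal P)$ on a class $\mathcal P$ of models is the least $K\in[1,\infty]$ such that
\[
\sup_q\E_q\,r(q,f_{\hq})\le K\cR\qquad\text{for every model in }\mathcal P .
\]
\end{defn}

All our bounds hold however ties are broken in $f_{\hq}$. The main examples of blind estimators are the add-$\beta$ rules
\[
\hq^{\,\beta}_j=\frac{N_j+\beta}{n+m\beta},\qquad N_j=\#\{i:Y_i=j\}.
\]
They include the MLE ($\beta=0$), the Krichevsky--Trofimov rule \cite{KT} ($\beta=1/2$) and Laplace's rule ($\beta=1$). Throughout, $m,n\ge2$,
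\[
d=\min(m,n),\qquad L=\log d,
\]
and $c,C$ are positive absolute constants that may change from line to line.

Detection with known densities and unknown priors goes back to compound decision theory (Hannan and Robbins \cite{HR}, Hannan and Van Ryzin \cite{HV}). Later work treats unlabeled data \cite{CC} and estimated densities \cite{MSB}. For particular losses, the minimax behavior of add-$\beta$ rules is well understood (Braess and Sauer \cite{BS}, Kamath \emph{et al.} \cite{KOPS}). Orlitsky and Suresh \cite{OS} study a different competitive criterion, in which the loss is fixed and the competitor has side information about $q$.

The closest work concerns U-calibration, where an online forecaster serves users whose losses it does not know. Kleinberg \emph{et al.} \cite{KLST} introduced that problem, and Luo, Senapati and Sharan \cite{LSS} found its worst-case rate. Frongillo \emph{et al.} \cite{FLMS} asked for a forecaster with the optimal rate for each loss separately (see also \cite{Dew}). The recent preprint \cite{NearOpt} gives one whose cumulative regret over $T$ adversarial rounds is within a factor of order $m\log T$ of minimax for every proper loss. Our question is the counterpart for a single decision after an independent sample. We know of no implication between the two settings, and of no earlier bound on the ratio $K$.

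Our results are as follows. On the class of all models, the best competitive ratio of a blind estimator has order
\[
\sqrt{mL}+mL/n ,
\]
which is $\sqrt{m\log m}$ when $n\ge m$. It is attained by an add-$\beta$ rule, with the unfamiliar value $\beta=\sqrt{(\log m)/m}$ when $n\ge m$. For the probability of error and $n\ge m$, the answer depends on whether several classes share a hypothesis. With subtypes the ratio is at least of order $\sqrt m$. With simple hypotheses it is bounded, so in the binary problem of \cite{JZN} no pair of densities allows the worst-case excess risk of Laplace's rule to be improved by more than a constant factor.

Section II gives the matching bounds for general costs, Section III treats the probability of error, and Section IV compares the cases. The longer proofs are in the appendices.

\section{Competitive Ratios in the General Case}
Let $\Pall$ be the class of all models with $m$ classes.

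\subsection{Minimax Lower Bound}
\begin{thm}\label{thm:lower}
For all $m,n\ge2$ and every blind estimator $\hq$,
\[
K(\hq,\Pall)\ge c\left(\sqrt{mL}+\frac{mL}{n}\right).
\]
\end{thm}

The proof is in Appendix A. It sets two models against each other. The first penalizes the total mass given to classes that never occur. The second penalizes underestimating any one class that is rare but does occur. A class of probability of order $L/n$ can be missing from the sample, and it then looks exactly like a class of probability zero. As usual in minimax lower bounds, the hard model depends on $m$ and $n$. It may also depend on the estimator.

\subsection{Upper Bound}
\begin{thm}\label{thm:upper}
For all $m,n\ge2$ and $0<\beta\le\min(1,n/m)$,
\[
c\left(m\beta+\frac L\beta\right)\le K(\hq^{\,\beta},\Pall)\le C\left(m\beta+\frac L\beta\right).
\]
In particular, $\beta=\min(\sqrt{L/m},\,n/m)$ attains the order in Theorem~\ref{thm:lower}.
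\end{thm}

An upper bound on $K$ requires lower bounds on $\cR$ that hold in every model. We use two, both proved in Appendix B. Write $H^2(y,z)=\sum_j(\sqrt{y_j}-\sqrt{z_j})^2$.

\begin{lemma}\label{lem:segment}
In every model, for all $y,z\in\mathbb{R}_+^m$, $s\in[0,1]$ and every detector $b$,
\[
(1-s)\,r(y,b)+s\,r(z,b)\le r\big((1-s)y+sz,\,b\big)+C\cR\big(|y|+|z|+nH^2(y,z)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
For each $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $k\ge\max(2,n/\kappa)$. Let $U_1,\dots,U_k$ be i.i.d.\ vectors in $\mathbb{R}_+^m$ that take finitely many values and satisfy $1/2\le|U_i|\le1$. In every model, if $b$ is Bayes for $\E U_1$, then
\[
\E\, r(U_1+\dots+U_k,\,b)\le C_\kappa\, k\,\cR .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The left inequality is proved in Appendix A. For the right one, fix a model and a prior $q$. Put $\lambda=nq$ and $y=N+\beta\1$, and let $\hf$ be Bayes for $y$. We must show that $\E\,r(\lambda,\hf)\le Cn\cR\,(m\beta+L/\beta)$. Note that $m\beta\le d$. Define
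\[
t=40L,\qquad \epsilon=\min(\beta/t,\ d^{-1/2})\le\tfrac12,\qquad A=\{j:\lambda_j>t\},
\]
and let $G$ be the event that $N_j\ge\lambda_j/2$ for all $j\in A$. The set $A$ has at most $d$ elements, so Chernoff's bound gives $\P(G^c)\le de^{-t/8}=d^{-4}$.

\emph{Step 1: a comparison detector.} Let $b$ be Bayes for $\mu=(1-\epsilon)\lambda+\beta\1$. This vector is the midpoint of $(1-\epsilon)\lambda$ and $(1-\epsilon)\lambda+2\beta\1$, and $H^2$ between these two is at most $2m\beta$. Lemma~\ref{lem:segment} gives
\begin{equation}\label{eq:bias}
r(\lambda,b)\le Cn\cR\,(1+m\beta).
\end{equation}

\emph{Step 2: the event $G$.} Let $v^A$ denote a vector $v$ with its coordinates outside $A$ set to zero. Write $y-\epsilon\lambda=W+h$, where
\[
W=N-\epsilon N^A+v,\qquad v=\beta\1-\epsilon\lambda^{A^c},\qquad h=\epsilon(N-\lambda)^A .
\]
We have $v\ge0$ because $\epsilon t\le\beta$, and $|v|\le n$. The vector $W$ has mean $\mu$. It is the sum of the $n$ i.i.d.\ vectors $(1-\epsilon 1_{\{Y_i\in A\}})e_{Y_i}+v/n$, where $e_j$ is the $j$th unit vector. After division by $1+|v|/n\in[1,2]$, these satisfy the conditions of Lemma~\ref{lem:sum}. Hence $\E\,r(W,b)\le Cn\cR$.

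On $G$, each $j\in A$ has $|h_j|\le\epsilon N_j\le W_j$ and $W_j\ge\lambda_j/4$. Thus $W\pm h\ge0$, $|W\pm h|\le4n$, and
\[
H^2(W+h,W-h)\le\sum_{j\in A}\frac{2h_j^2}{W_j}\le8\epsilon^2\sum_{j\in A}\frac{(N_j-\lambda_j)^2}{\lambda_j}.
\]
The right side has mean at most $8\epsilon^2d\le8$. Lemma~\ref{lem:segment} at the midpoint $W$ now gives
\begin{equation}\label{eq:var}
\E[r(W+h,b)1_G]\le Cn\cR .
\end{equation}
Since $\hf$ is Bayes for $y=\epsilon\lambda+(W+h)$, we have $\langle\ell^{\hf}-\ell^b,y\rangle\le0$. On $G$ this reads
\[
\epsilon\,r(\lambda,\hf)+r(W+h,\hf)\le\epsilon\,r(\lambda,b)+r(W+h,b).
\]
Drop the second term on the left and use \eqref{eq:bias} and \eqref{eq:var}:
\begin{equation}\label{eq:good}
\E[r(\lambda,\hf)1_G]\le Cn\cR\,(1+m\beta+1/\epsilon).
\end{equation}

\emph{Step 3: the event $G^c$.} Let $Z=H^2(N,\lambda)$. Then $\lambda_j\le2N_j+2Z\le2(1+Z)(N_j+1)$. So $y\ge\eta\lambda$ with $\eta=\beta/(2+2Z)\le1/2$, and we can write
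\[
y=\eta\lambda+(1-\eta)z,\qquad z\ge0,\quad |z|\le4n .
\]
Each $y_j$ lies between $\lambda_j$ and $z_j$, and $|z_j-\lambda_j|\le2|y_j-\lambda_j|$. It follows that
\[
H^2(z,\lambda)\le16H^2(y,\lambda)\le32(Z+m\beta).
\]
Apply Lemma~\ref{lem:segment} to the detector $\hf$, for which $r(y,\hf)=0$. This gives $\eta\,r(\lambda,\hf)\le Cn\cR(d+Z)$, and therefore
\[
r(\lambda,\hf)\le Cn\cR\,(d+Z)^2/\beta .
\]
Always $Z\le2n$. Chernoff's bound also gives $\P((\sqrt{N_j}-\sqrt{\lambda_j})^2\ge x)\le2e^{-x}$, since the Poisson rate function dominates the squared difference of square roots. Hence $\E Z^4\le Cd^4$. By the Cauchy--Schwarz inequality and $\P(G^c)\le d^{-4}$,
\[
\E[r(\lambda,\hf)1_{G^c}]\le Cn\cR/\beta .
\]
Add this to \eqref{eq:good}. The proof is complete because $1/\epsilon\le40L/\beta+\sqrt m$ and $\sqrt m\le m\beta+1/\beta$.
\end{IEEEproof}

\begin{remark}
For $n\ge m$, the choices $\beta=1$ and $\beta=1/2$ have ratio of order $m$, and $\beta=1/m$ has ratio of order $m\log m$. Theorem~\ref{thm:lower} shows that no data-dependent smoothing, such as the Good--Turing method, improves the order attained by the best constant $\beta$.
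\end{remark}

\section{Competitive Ratios for the Probability of Error}
In this section the costs are fixed and only the densities vary.

\subsection{Hypotheses with Subtypes}
Let $\Psub$ be the class of binary problems in which class $m$ is the hypothesis $H_0$, classes $1,\dots,m-1$ are subtypes of $H_1$, and the risk is the probability of choosing the wrong hypothesis. The training labels record the subtype.

\begin{thm}\label{thm:sub}
For all $m,n\ge2$ and every blind estimator $\hq$,
\[
K(\hq,\Psub)\ge c\min(\sqrt m,\,n).
\]
\end{thm}

The proof is in Appendix A. For $n\ge m$, Theorem~\ref{thm:upper} shows that this bound is sharp up to a factor $\sqrt{\log m}$.

\subsection{Simple Hypotheses}
Let $\Psim$ be the class of models whose decisions are $1,\dots,m$ and whose costs are $\mathsf{c}(a,j)=1_{\{a\ne j\}}$.

\begin{thm}\label{thm:simple}
For all $2\le m\le n$, Laplace's rule satisfies $K(\hq^{\,1},\Psim)\le C$.
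\end{thm}

The proof is in Appendix C. It uses the fact that an error at a given signal value involves only two classes, so the biases of many classes cannot add up.

\begin{remark}
Some smoothing is necessary. The MLE has infinite ratio on $\Psim$ and on $\Psub$, already for $m=2$. Moreover, a small ratio on one of these classes forces a large ratio on the other: every blind estimator with $K(\hq,\Psub)\le n/16$ satisfies
\[
K(\hq,\Psim)\,K(\hq,\Psub)\ge(m-1)/240 .
\]
Both facts are proved at the end of Appendix A.
\end{remark}

\section{Final Remarks}
We have measured how much a detector can gain by using its own densities and costs when it learns the prior from labeled data. Table~\ref{tab} collects the results for $n\ge m$.

\begin{table}[ht]
\caption{Order of the Competitive Ratio for $n\ge m$}
\label{tab}
\centering
\begin{tabular}{l|c|c|c}
\hline\hline
Estimator & Simple hypotheses & Two hypotheses with subtypes & General costs\\
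\hline
MLE & $\infty$ & $\infty$ & $\infty$\\
Laplace & $1$ & $m$ & $m$\\
Best blind estimator & $1$ & between $\sqrt m$ and $\sqrt{m\log m}$ & $\sqrt{m\log m}$\\
\hline
\end{tabular}
\end{table}

For simple hypotheses, separating estimation from detection costs only a constant factor, whatever the densities. For the extensions to subtypes and weighted errors, the separation costs a factor that grows with the number of classes, and more data do not reduce it. Our lower bounds use priors near the boundary of the simplex, so they do not conflict with the bounds of \cite{JZN} for priors bounded away from zero.

We have not optimized the constants, and those in the upper bounds are large. The factor $\sqrt{\log m}$ in the middle column of Table~\ref{tab} remains open.

\appendices
\section{Proofs of the Lower Bounds}
Put $M=m-1$, and call the classes $1,\dots,M$ \emph{rare}. For a set $B$ of classes write $q(B)=\sum_{j\in B}q_j$. Let $K<\infty$ be the competitive ratio under consideration. We use two families of models.

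\emph{Model I} depends on a set $B$ of rare classes. The signal lies in $(1/n,1)$. Its density is $(1-x)/(a_1x)$ for classes in $B$ and $1/a_0$ for the other classes, where $a_0,a_1$ are normalizing constants. The detector says whether the class is in $B$. A miss costs $a_1$ and a false alarm costs $a_0$. This is a mixture of threshold losses, as in Schervish \cite{Sch}.

With $w=q(B)$, the cost of ``no'' minus the cost of ``yes'' at $x$ is $(w-x)/x$. So the plug-in detector says ``yes'' when $x<\widehat w=\hq(B)$ and ``no'' when $x>\widehat w$. Its excess risk is the integral of $|w-x|/x$ over the points of $(1/n,1)$ between $w$ and $\widehat w$. This is at most
\[
w\log(w/\widehat w)-w+\widehat w\le w^2/\widehat w-2w+\widehat w .
\]
A detector that knows $B$ can use $\widehat w=(1+\sum_{j\in B}N_j)/(n+1)$. The standard binomial bound $\E[w/\widehat w]\le1$ then shows that $\cR\le1/n$. When $w=0$, the excess risk of the plug-in detector equals $(\hq(B)-1/n)_+$. Therefore
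\begin{equation}\label{eq:I}
\E_q\,\hq(B)\le(K+1)/n\le2K/n\qquad\text{whenever }q(B)=0 .
\end{equation}

\emph{Model II} depends on a set $S$ of rare classes and a number $T>0$. All densities are equal. Decision $0$ costs $T$ under every class. For each $a\in S$ there is a decision $a$, which costs $1$ under class $a$ and nothing otherwise. Always taking decision $0$ shows that $\cR\le T$.

Let $q^S$ give probability $\nu$ to each class in $S$ and the remainder to class $m$. If $\hq_j<T$ for some $j\in S$, the plug-in detector takes a decision in $S$, and its excess risk under $q^S$ is at least $\nu-T$. Suppose that this has probability at least $1/4$. Then $KT\ge(\nu-T)/4$, and so
\begin{equation}\label{eq:II}
\nu\le5KT .
\end{equation}

We take $S$ of size $k$, where
\[
k=\max\big(1,\min(\lfloor M/2\rfloor,\lfloor\sqrt n\rfloor)\big),\qquad \nu=1-(k+1)^{-1/n}.
\]
Since $k\le\sqrt n$ and $k+1\ge\sqrt d$, we have $k\nu\le1$ and $\nu\ge L/(4n)$. Let $\mathcal E$ be the event that some class of $S$ is missing from the sample. Multinomial counts are negatively associated \cite{JP}, so the probability that all $k$ counts are positive is at most the product of the individual probabilities. Hence, under $q^S$,
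\[
\P(\mathcal E)\ge1-\big(k/(k+1)\big)^k\ge1/2 .
\]

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For $m=2$ the claim follows from $K\ge1$, so let $m\ge3$. Then $k\le M/2$. Choose $S$ uniformly among the $k$-subsets of rare classes, and draw the labels from $q^S$. Let $j_0$ be a uniformly chosen rare class outside $S$. Put $\tau=\min(2K/n,1)$ and $T=8\tau/M$. Apply \eqref{eq:I} to the rare classes outside $S$, of which there are at least $M/2$. This gives $\E\,\hq_{j_0}\le2\tau/M$, and so
\[
\P(\hq_{j_0}\ge T)\le1/4 .
\]
The event $\mathcal E$ says that fewer than $k$ rare classes appear, so it is determined by the labels. On $\mathcal E$, let $j_1$ be a uniformly chosen unseen member of $S$.

Condition on the labels and on $\hq$. All sets $S$ that contain the observed rare classes have the same likelihood. So, on $\mathcal E$, both $j_0$ and $j_1$ are uniformly distributed on the unseen rare classes. Consequently
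\[
\P(\mathcal E,\ \hq_{j_1}<T)=\P(\mathcal E,\ \hq_{j_0}<T)\ge1/4 .
\]
Thus for some fixed $S$ we have $\min_{j\in S}\hq_j<T$ with probability at least $1/4$ under $q^S$. By \eqref{eq:II},
\[
K\tau\ge\frac{M\nu}{40}\ge\frac{ML}{160\,n}.
\]
Using $\tau\le2K/n$ gives $K^2\ge ML/320$. Using $\tau\le1$ gives $K\ge ML/(160n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the left inequality in Theorem~\ref{thm:upper}]
An unseen class receives probability $\beta/(n+m\beta)$, which lies in $[\beta/(2n),\beta/n)$. Apply \eqref{eq:I} with $B=\{1,\dots,M\}$ and $q=e_m$ to get $K\ge M\beta/4$. Apply \eqref{eq:II} with $T=\beta/n$ to get $K\ge L/(20\beta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sub}]
We first rewrite Model I, for $B=\{1,\dots,M\}$, with unit costs. Let $a=1/(1+\log n)$. On $(1/n,1)$, give class $m$ the density $a$ and each subtype the density $a(1-x)/x$. Put the remaining masses of $H_0$ and $H_1$ on two disjoint intervals elsewhere. The contribution of $(1/n,1)$ to any excess risk is $a$ times the excess risk in Model I. The two other intervals contribute nothing for a detector that labels them correctly, and a nonnegative amount otherwise. So \eqref{eq:I} holds for this $B$, with $K=K(\hq,\Psub)$.

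Assume that $K\le n/16$, since otherwise we are done. Let $\P^0$ be the law of $\hq$ when all labels equal $m$, and put $T=16K/(nM)\le1$. By \eqref{eq:I} and Markov's inequality, $\P^0(\hq_m<1/2)\le1/4$. Also by \eqref{eq:I}, some subtype $j$ has $\E^0\hq_j\le2K/(nM)$, and so $\P^0(\hq_j\ge T/2)\le1/4$. Hence
\[
\P^0(\hq_j<T\hq_m)\ge1/2 .
\]

\emph{Model III} has one signal value that has probability $1$ under class $j$ and probability $T$ under class $m$. Apart from this value, the classes have disjoint supports. Deciding for class $j$ at the shared value shows that $\cR\le T$. Take $q_j=\nu=1-2^{-1/n}\ge1/(3n)$ and $q_m=1-\nu$. All labels equal $m$ with probability $1/2$. So with probability at least $1/4$, the plug-in detector decides for class $m$ at the shared value, and its excess risk is at least $\nu-T$. As in \eqref{eq:II}, we get $\nu\le5KT$. This gives $K^2\ge M/240$.
\end{IEEEproof}

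The analysis of Model III is unchanged if it is read as a member of $\Psim$. Hence $\nu\le5K(\hq,\Psim)T$ as well, which is the product bound in Remark 2. For the MLE, the event $\hq_j<T\hq_m$ has probability at least $1/2$ for every $T\in(0,1]$. Letting $T\to0$ shows that its ratio is infinite on both classes. Finally, \eqref{eq:I} gives $K(\hq^{\,1},\Psub)\ge M/4$ for $n\ge m$, as recorded in Table~\ref{tab}.

\section{Proofs of Lemmas \ref{lem:segment} and \ref{lem:sum}}
The first proof chains Le Cam's two-point argument \cite{Tsy} along Chebyshev nodes, a spacing familiar from approximation theory \cite{DT}. The second uses Rubin's Bayesian bootstrap \cite{Rub} as a prior. A weaker link between learnability and the bias of the empirical optimum, obtained by subsampling, appears in Shalev-Shwartz \emph{et al.} \cite{SSSS}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:segment}]
Put $w_s=(1-s)y+sz$. The quantity to be bounded is
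\[
g(s)=(1-s)r(y,b)+s\,r(z,b)-r(w_s,b)=(1-s)\Phi(y)+s\Phi(z)-\Phi(w_s),
\]
which does not depend on $b$. Suppose first that $y$ and $z$ are distinct priors, and write $H=H(y,z)$.

If $H\le1/(2\sqrt n)$, the laws of the $n$ labels under $y$ and $z$ are at total variation distance at most $\sqrt n\,H\le1/2$. The pointwise minimum of these laws therefore has mass at least $1/2$. Average $f^\circ$ under this minimum, normalized to a probability. The resulting detector $b$ has $r(y,b)\le2\cR$ and $r(z,b)\le2\cR$. So $g\le2\cR$ in this case.

In general, let $k$ be the least even integer with $k\ge2\pi\sqrt n\,H$. Put $\omega=\pi/(2k)$ and $t_i=\sin^2(i\omega)$ for $0\le i\le k$. By the Cauchy--Schwarz inequality,
\[
\Big|\frac{\partial}{\partial\vartheta}\sqrt{y_j\cos^2\vartheta+z_j\sin^2\vartheta}\Big|\le|\sqrt{y_j}-\sqrt{z_j}| .
\]
Hence $H(w_{t_{i-1}},w_{t_{i+1}})\le2\omega H\le1/(2\sqrt n)$. Let $\delta_i$ be the increase in slope at $t_i$ of the piecewise linear interpolant of $t\mapsto\Phi(w_t)$. Let $u_i=t_{i+1}-t_i=\sin\omega\,\sin((2i+1)\omega)$. The previous case, applied to $w_{t_{i-1}}$ and $w_{t_{i+1}}$, gives
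\[
\delta_i\le2\cR\,(1/u_{i-1}+1/u_i).
\]
For $1\le i\le k/2$, both $u_{i-1}$ and $u_i$ are at least $\sin\omega\,\sin(i\omega)$. So $t_i\delta_i\le4\cR\sin(i\omega)/\sin\omega\le4i\cR$. The other half of the nodes is symmetric. Since $t_{k/2}=1/2$,
\[
g(1/2)=\frac12\sum_{i=1}^{k-1}\min(t_i,1-t_i)\,\delta_i\le2\cR\sum_{i=1}^{k-1}\min(i,k-i)=\frac{k^2\cR}2 .
\]
As $g$ is concave and nonnegative, $g(s)\le2g(1/2)\le C\cR(1+nH^2)$.

For general nonzero $y$ and $z$, homogeneity shows that $g(s)$ is $|w_s|$ times a value of the corresponding function for $y/|y|$ and $z/|z|$. Now use $|w_s|\le\max(|y|,|z|)$ and
\[
H^2(y/|y|,z/|z|)\le4H^2(y,z)/\max(|y|,|z|).
\]
If $y$ or $z$ is zero, then $g=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sum}]
Let $\mu=\E U_1$. Let $\xi_1,\dots,\xi_k$ be independent standard exponential variables, independent of the $U_i$. Put
\[
\Lambda=\sum_i\xi_iU_i,\qquad J=\E\,r(\Lambda,b)<\infty .
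\]
By Jensen's inequality it suffices to bound $J$. Fix $\gamma\ge4e\kappa$, to be chosen at the end.

\emph{Step 1: a sample from $\Lambda$.} Given all $\xi_i$ and $U_i$, index $i$ receives $M_i\sim\mathrm{Poisson}(\gamma\xi_i)$ tickets, independently over $i$. Each ticket carries an independent uniform mark in $[0,1]$. A ticket of index $i$ is kept if its mark is at most $|U_i|$, and it then gets a label drawn from $U_i/|U_i|$. List the kept labels in random order. Given their number and all $\xi_i,U_i$, they are i.i.d.\ from $\Lambda/|\Lambda|$.

Let $\widetilde f$ be $f^\circ$ applied to the first $n$ kept labels, or $b$ if there are fewer than $n$. The latter case implies the event $F$ that fewer than $n$ tickets have marks at most $1/2$. Since $\E|\Lambda|\le k$,
\[
\E\,r(\Lambda,\widetilde f)\le k\cR+\E[r(\Lambda,b)1_F].
\]
The sum $\Sigma=\sum_i\xi_i$ is independent of $\Lambda/\Sigma$. Given all $\xi_i,U_i$, the number of marks at most $1/2$ is Poisson with mean $\gamma\Sigma/2$. Chernoff's bound with parameter $1/\kappa$ shows that $F$ has conditional probability at most $e^ke^{-\gamma\Sigma/(4\kappa)}$. Therefore
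\[
\E[r(\Lambda,b)1_F]\le\frac Jk\,e^k\,\E\big[\Sigma e^{-\gamma\Sigma/(4\kappa)}\big]=Je^k\Big(1+\frac\gamma{4\kappa}\Big)^{-k-1}.
\]
As $k\ge2$, we obtain
\begin{equation}\label{eq:up}
\E\,r(\Lambda,\widetilde f)\le k\cR+(4e\kappa/\gamma)^3J .
\end{equation}

\emph{Step 2: the posterior mean.} Reveal all the $M_i$, the $U_i$ with $M_i>0$, and the marks, labels and ordering. This determines $\widetilde f$. The conditional mean of $\Lambda$ is
\[
P=\sum_i\frac{1+M_i}{1+\gamma}\,V_i,\qquad V_i=\begin{cases}U_i,&M_i>0,\\ \mu,&M_i=0.\end{cases}
\]
The difference $r(y,\widetilde f)-r(y,b)$ is linear in $y$. Hence
\begin{equation}\label{eq:down}
\E\,r(\Lambda,\widetilde f)=J+\E\,r(P,\widetilde f)-\E\,r(P,b)\ge J-\E\,r(P,b).
\end{equation}

\emph{Step 3: the posterior mean is a contraction of $\Lambda$.} Put
\[
x=\frac1{1+\gamma},\qquad a=-\log(1-x),\qquad \sigma=\frac{1+a}{2+\gamma},\qquad \rho=\frac x\sigma=\frac{1+x}{1+a}.
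\]
Since $x+x^2/2\le a\le1$, we have $\sigma\le a$ and $1-\rho\ge x^2/4$. We claim that $\E\,r(P,b)\le\rho J$.

The $M_i$ are i.i.d., independent of the $U_i$, and satisfy $\P(M_i\ge l)=e^{-al}$. The law of $P$ depends only on the joint law of the $M_i$ and $U_i$. So we may realize $M_i$ as $\lfloor\zeta_i/a\rfloor$, for new standard exponential variables $\zeta_i$. Then $\E[\zeta_i\mid M_i]=aM_i+1-a\gamma$.

Define $\xi_i'$ as follows. If $M_i=0$, let $\xi_i'=\zeta_i$. If $M_i\ge1$, let $\xi_i'=\zeta_i$ with probability $\sigma/a$, and otherwise let $\xi_i'$ be $a$ plus a fresh standard exponential variable. By memorylessness, $\xi_i'$ is standard exponential. For $l\ge1$,
\[
\E[\xi_i'\mid M_i=l]=1+a+\sigma(l-1-\gamma)=\sigma(1+l),
\]
while $\E[\xi_i'\mid M_i=0]=1-a\gamma\le x$. So $\rho\,\E[\xi_i'\mid M_i]$ equals $(1+M_i)/(1+\gamma)$ when $M_i\ge1$, and is no larger when $M_i=0$.

The vector $\Lambda'=\sum_i\xi_i'U_i$ has the same law as $\Lambda$. We have shown that
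\[
P=\rho\,\E\big[\Lambda'\mid(M_i,V_i)_{i\le k}\big]+B\mu
\]
for a random scalar $B\ge0$. Since $r(\mu,b)=0$, subadditivity and Jensen's inequality prove the claim.

Together with \eqref{eq:up} and \eqref{eq:down}, the claim gives
\[
\Big(\frac1{4(1+\gamma)^2}-\Big(\frac{4e\kappa}\gamma\Big)^3\Big)J\le k\cR .
\]
The coefficient of $J$ is positive for $\gamma$ large enough in terms of $\kappa$ alone.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:simple}}
Fix a model in $\Psim$ and a prior $q$. Put $\lambda=nq$, $y=N+\1$ and $\mu=\lambda+\1$. Let $\hf$ be Bayes for $y$, and let $b$ be a nonrandomized detector that maximizes $\mu_jp_j(x)$ at every $x$. For a nonrandomized detector $f$ we have
\[
r(v,f)=\int\Big(\max_jv_jp_j(x)-v_{f(x)}\,p_{f(x)}(x)\Big)dx .
\]
Let $\Theta=256$. Let $W_1,\dots,W_m$ be independent, with $W_j/\Theta\sim\mathrm{Poisson}(\mu_j/\Theta)$. We show that
\begin{equation}\label{eq:goal}
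\E\,r(\lambda,\hf)\le C\,\E\,r(W,b)\qquad\text{and}\qquad\E\,r(W,b)\le Cn\cR .
\end{equation}
These two inequalities prove the theorem.

\emph{Step 1: the second inequality.} The vector $W/\Theta$ is a sum of $k$ i.i.d.\ unit vectors with mean $\mu/|\mu|$. Here $k$ is Poisson with mean $|\mu|/\Theta$, and $n\le|\mu|\le2n$. When $k\ge\max(2,n/(2\Theta))$, Lemma~\ref{lem:sum} bounds the conditional mean of $r(W,b)$ by $Ck\cR$.

The remaining values of $k$ have total probability at most $Ce^{-cn}$. Since $\mu$ is the midpoint of $e_j$ and $2\mu-e_j\ge0$, Lemma~\ref{lem:segment} gives $r(e_j,b)\le Cn^2\cR$ for every $j$. So $r(W,b)\le Cn^3\cR$ for these $k$. The second inequality in \eqref{eq:goal} follows.

\emph{Step 2: tail bounds.} Fix a coordinate and drop its index, so that $\mu\ge1$. Let
\[
\phi(u)=(\mu+u)\log(1+u/\mu)-u,\qquad u\ge-\mu .
\]
This function is convex and satisfies $\phi(u)\le u^2/\mu$. Also $\phi(su)\le s^2\phi(u)$ for $u\ge0$ and $s\ge1$. We claim that
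\begin{align}
\P(W\ge\mu+u)&\ge c\,e^{-8\phi(u)/\Theta},&&u\ge0,\label{eq:T1}\\
\P(W\le\mu-u)&\ge c\,e^{-2u^2/(\Theta\mu)},&&0\le u\le\mu.\label{eq:T2}
\end{align}
For each multiple $v\ge0$ of $\Theta$, Stirling's formula gives
\[
\P(W=v)\ge\frac{e^{-\phi(v-\mu)/\Theta}}{e\sqrt{1+v/\Theta}} .
\]
An interval of length $l\ge\Theta$ contains at least $l/(2\Theta)$ multiples of $\Theta$.

For \eqref{eq:T1}, sum over $[\mu+u,\mu+u+l]$ with $l=\Theta+\sqrt{\Theta(\mu+u)}$. On this interval,
\[
\phi(v-\mu)\le\phi\big(2u+2\Theta+\sqrt{\Theta\mu}\big)\le\tfrac12\phi(4u)+C\le8\phi(u)+C .
\]
For \eqref{eq:T2}, take $l=\Theta+\sqrt{\Theta\mu}$ and note that $(u+l)^2/\mu\le2u^2/\mu+C$. If $u+l\le\mu$, sum over $[\mu-u-l,\mu-u]$. Otherwise use $\P(W=0)=e^{-\mu/\Theta}\ge e^{-(u+l)^2/(\Theta\mu)}$. This proves the claim.

Since $\lambda\le\mu$, Chernoff's bounds give $\P(N\ge\lambda+u)\le e^{-\phi(u)}$ and $\P(N\le\lambda-u)\le e^{-u^2/(2\mu)}$. Also $\phi(4u+1)\le32\phi(u)+2$. Hence
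\begin{align}
\P(N\ge\lambda+u)&\le C\,\P(W\ge\mu+4u+1),&&u\ge0,\label{eq:U}\\
\P(N\le\lambda-u)&\le C\,\P(W\le\mu-4u),&&0\le u\le\mu/4.\label{eq:D}
\end{align}
We also use the following elementary fact. If the events $E_j'$ are independent and $\P(E_j)\le C\,\P(E_j')$ for all $j$, then
\begin{equation}\label{eq:union}
\P\Big(\bigcup_jE_j\Big)\le\min\Big(1,\sum_j\P(E_j)\Big)\le C'\,\P\Big(\bigcup_jE_j'\Big).
\end{equation}

\emph{Step 3: the first inequality.} We argue at each signal value $x$. Write $p_j=p_j(x)$ and $b=b(x)$. We may assume that $p_b>0$, since otherwise all $p_j$ vanish. Put
\[
a_j=\mu_jp_j,\qquad\Delta_j=a_b-a_j\ge0,\qquad\Gamma=\E\max_j(W_jp_j-W_bp_b).
\]
Let $i$ maximize $\lambda_jp_j$, and let $\hj$ be the decision of $\hf$ at $x$. Then $p_{\hj}>0$, and the loss at $x$ is
\[
D=\lambda_ip_i-\lambda_{\hj}\,p_{\hj}=\Delta_{\hj}+p_{\hj}-\Delta_i-p_i\le a_b .
\]
It suffices to prove $\E D\le C\Gamma$ and integrate over $x$. By Jensen's inequality and independence,
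\begin{equation}\label{eq:jensen}
\Gamma\ge\E\max_{j\ne b}(W_jp_j-a_b)_+,\qquad\Gamma\ge\max_{j\ne b}\E(a_j-W_bp_b)_+ .
\end{equation}
For $j\ne b$ with $p_j>0$, put $u_j=\Delta_j/(2p_j)$. Let $E_j$ be the sure event if $\Delta_j\le p_j$, and the event $\{N_j\ge\lambda_j+u_j\}$ otherwise. We bound the contributions of four cases to $\E D$.

\emph{Case 1: $\hj=b$.} If $i=b$, then $D=0$. Otherwise $D\le p_b-\Delta_i$. By \eqref{eq:T2}, we have $W_b\le\mu_b-1$ with probability at least $c$. So \eqref{eq:jensen} gives $\Gamma\ge c(p_b-\Delta_i)_+$.

\emph{Case 2: $\hj\ne b$ and $E_{\hj}$ holds.} Here $D\le\max_j(\Delta_j+p_j)1_{E_j}$. The events $E_j'=\{W_j\ge\mu_j+4u_j+1\}$ are independent. They satisfy $\P(E_j)\le C\,\P(E_j')$, by \eqref{eq:T1} when $\Delta_j\le p_j$ and by \eqref{eq:U} otherwise. On $E_j'$ we have $W_jp_j-a_b\ge\Delta_j+p_j$. Apply \eqref{eq:union} to the indices with $\Delta_j+p_j>s$, and integrate over $s>0$. By \eqref{eq:jensen}, the contribution is at most $C\Gamma$.

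\emph{Case 3: $\hj\ne b$, $E_{\hj}$ fails, and $N_b\ge3\lambda_b/4$.} Put $V=(\lambda_b-N_b)p_b\le a_b/4$ and $\Delta=\min_{j\ne b}\Delta_j$. The inequality $y_{\hj}\,p_{\hj}\ge y_bp_b$ says that $(N_{\hj}-\lambda_{\hj})p_{\hj}+V\ge\Delta_{\hj}$. As $E_{\hj}$ fails, $V\ge\Delta_{\hj}/2\ge\Delta/2$ and $D\le2\Delta_{\hj}\le4V$. In particular, this case is empty unless $\Delta/2\le a_b/4$. Let $V'=(\mu_b-W_b)p_b$. By \eqref{eq:D} and \eqref{eq:jensen}, the contribution is at most
\[
4\int_0^{a_b/4}\P\big(V\ge\max(s,\Delta/2)\big)\,ds\le C\int_0^\infty\P(V'\ge s+\Delta)\,ds=C\,\E(V'-\Delta)_+\le C\Gamma .
\]

\emph{Case 4: $\hj\ne b$ and $N_b<3\lambda_b/4$.} Since $y_b\ge1$, the event $F=\{y_jp_j\ge p_b\text{ for some }j\ne b\}$ holds. Let $q'$ be obtained from $q$ by multiplying $q_b$ by $3/4$ and renormalizing, so that $q_j'\le2q_j$. Then
\[
\P(N_b<3\lambda_b/4,\ F)\le\E\big[(3/4)^{N_b-3\lambda_b/4}1_F\big]=(4/3)^{3\lambda_b/4}(1-q_b/4)^n\,\P_{q'}(F)\le e^{-\lambda_b/30}\,\P_{q'}(F).
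\]
For every $j$ and $v>0$ we have $\P_{q'}(y_j\ge v)\le C\,\P(W_j\ge v/2)$. Indeed, for $v\le2\mu_j$ the right side is bounded below, by \eqref{eq:T1}. For $v=2\mu_j+2u$ with $u>0$, the left side is at most $e^{-2\phi(u)}$ by Chernoff's bound, and \eqref{eq:T1} applies again.

By \eqref{eq:union}, $\P_{q'}(F)\le C\,\P(F')$, where $F'=\{W_jp_j\ge p_b/2\text{ for some }j\ne b\}$. The event $F'$ is independent of $\{W_b=0\}$, so
\[
\Gamma\ge\tfrac12\,p_b\,e^{-\mu_b/\Theta}\,\P(F').
\]
Since $D\le\mu_bp_b$, the contribution is at most $C\mu_be^{-\lambda_b/30+\mu_b/256}\,\Gamma\le C\Gamma$.

The four cases cover all outcomes. This proves \eqref{eq:goal}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{JZN} J. Jiao, L. Zhang, and R. D. Nowak, ``Minimax-optimal bounds for detectors based on estimated prior probabilities,'' arXiv:1107.6027, 2011.
\bibitem{KT} R. Krichevsky and V. Trofimov, ``The performance of universal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
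\bibitem{HR} J. F. Hannan and H. Robbins, ``Asymptotic solutions of the compound decision problem for two completely specified distributions,'' \emph{Ann. Math. Statist.}, vol. 26, 1955.
\bibitem{HV} J. F. Hannan and J. R. Van Ryzin, ``Rate of convergence in the compound decision problem for two completely specified distributions,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{CC} V. Castelli and T. M. Cover, ``The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{MSB} S. Maity, Y. Sun, and M. Banerjee, ``Minimax optimal approaches to the label shift problem in non-parametric settings,'' arXiv:2003.10443, 2020.
\bibitem{BS} D. Braess and T. Sauer, ``Bernstein polynomials and learning theory,'' \emph{J. Approx. Theory}, vol. 128, 2004.
\bibitem{KOPS} S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh, ``On learning distributions from their samples,'' in \emph{Proc. COLT}, 2015.
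\bibitem{OS} A. Orlitsky and A. T. Suresh, ``Competitive distribution estimation: Why is Good--Turing good,'' in \emph{Proc. NIPS}, 2015.
\bibitem{KLST} R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng, ``U-calibration: Forecasting for an unknown agent,'' arXiv:2307.00168, 2023.
\bibitem{LSS} H. Luo, S. Senapati, and V. Sharan, ``Optimal multiclass U-calibration error and beyond,'' arXiv:2405.19374, 2024.
\bibitem{FLMS} R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider, ``Toward simultaneously optimal regret in U-calibration,'' arXiv:2606.18527, 2026.
\bibitem{Dew} P. Dewasurendra, ``Dirichlet follow-the-leader closes the gap in simultaneous multiclass U-calibration,'' arXiv:2608.06656, 2026.
\bibitem{NearOpt} ``Near-optimal regret in U-calibration for every proper loss,'' arXiv:2612.25866, 2026.
\bibitem{Sch} M. J. Schervish, ``A general method for comparing probability assessors,'' \emph{Ann. Statist.}, vol. 17, 1989.
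\bibitem{JP} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol. 11, 1983.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{DT} Z. Ditzian and V. Totik, \emph{Moduli of Smoothness}. Springer, 1987.
\bibitem{Rub} D. B. Rubin, ``The Bayesian bootstrap,'' \emph{Ann. Statist.}, vol. 9, 1981.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, ``Learnability, stability and uniform convergence,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.
\end{thebibliography}
\end{document}
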